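\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ch}{\mathrm{CH}}

\title{An Elementary Proof that Randomized Minmax Regret\\ Is Polynomial Solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the randomized minmax regret problem, an optimizing player announces a distribution over the solutions of a combinatorial problem, and an adversary replies with the costs that make the expected regret largest. Mastin, Jaillet, and Chin proved that this game can be solved exactly in polynomial time whenever the nominal problem can, under either discrete scenario or interval uncertainty. Their proof rests on the equivalence of optimization and separation, used in both directions, and on a further ellipsoid computation that recovers the distribution. We give a direct proof with neither step. One loop of least squares problems produces a short list of best responses, and one explicit linear program over this list gives an optimal mixed strategy. The same argument covers both types of uncertainty and both players. Beyond linear algebra, it uses only the minimax theorem and the polynomial solvability of explicitly written linear programs.
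\end{abstract}

\section{Introduction}
A route, a spanning tree, or an assignment must often be chosen before its costs are known. If all that is available is a list of cost scenarios, or an interval for each cost, a natural aim is to keep the \emph{regret} small, that is, the amount paid above the best solution in hindsight. Minimizing the worst regret of a single solution is NP-hard for most classical problems \cite{aissi09}.

Mastin, Jaillet, and Chin \cite{mjc} showed that randomization removes this hardness. In their game, the adversary sees the distribution of the optimizing player but not the solution drawn from it. Their main result is that if the problem with known costs is polynomial solvable, then so is the game, for both representations of uncertainty. They write a linear program over the convex hull of the solutions and solve it by the ellipsoid method. Each separation step over the hull is itself an ellipsoid computation, supplied by the equivalence of optimization and separation. A third computation converts the optimal point into a distribution. This argument is brief because the equivalence does the work. For polytopes that need not be full dimensional, as here, the standard proof of the equivalence requires the ellipsoid method in finite precision, polarity, and simultaneous Diophantine approximation \cite[Chapters 3, 5, and 6]{gls}.

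In this paper we prove the full result (Theorems 1, 2, 4, and 5 of \cite{mjc}) without that theory. The point is that one never has to decide whether a vector lies in the convex hull. Any guess at the marginal probabilities of the two players, feasible or not, has a pair of best responses, and these give a useful linear inequality. We choose the guesses by least squares, keep the responses, and solve the small matrix game that they form. Since the variables of that game are already probabilities of solutions, nothing has to be decomposed afterwards. There are no nested oracle algorithms, no volume estimates, and no accumulating rounding errors.

After a review of related work, Section~\ref{defsec} fixes notation. Section~\ref{gamesec} contains the argument, which consists of three short lemmas about bilinear games. Sections~\ref{discretesec} and~\ref{intervalsec} write the two regret problems as such games, and Section~\ref{conclusion} concludes.

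\subsection{Related Work}
The later treatments known to us also obtain exact polynomial algorithms from the equivalence of optimization and separation. Gilbert and Spanjaard \cite{gs} recalled the argument of \cite{mjc} for interval uncertainty, and then gave a double oracle algorithm that is effective in practice but has no polynomial bound. Kawase and Sumita \cite{ks} used optimization over marginals followed by decomposition for the randomized maxmin objective. Ahmadinejad et al.~\cite{duels} did the same for general bilinear games, so the conclusion of our Theorem~\ref{gamethm} is known as well. Dadush, V\'egh, and Zambelli \cite{dvz} showed how to solve linear programs exactly from a separation oracle without Diophantine approximation. In the present problem, that oracle would still have to be built.

The work closest to our argument is that of Cox, Juditsky, and Nemirovski \cite{cjn}. They solved bilinear games approximately from linear minimization oracles, by passing to an auxiliary saddle point problem and computing accuracy certificates. The affine function \eqref{cut} below is the cutting plane for their auxiliary problem. We replace the certificates by a comparison of subgame values, and obtain exact solutions using the classical perturbation of Charnes \cite{charnes}. The idea of keeping the oracle answers and then solving an explicit program appears in \cite{gls} and in the ``ellipsoid against hope'' algorithm \cite{pr,fp}. The formula for interval regret in Lemma~\ref{intlemma} is from \cite{mjc}, and we include its short proof.

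Our least squares rule is a cutting plane method, and the conclusion of Lemma~\ref{lslemma} could also be reached with the basic ellipsoid method. Burrell and Todd \cite{bt} represented the ellipsoids of that method by weighted sums of quadratics. The rank-one update and the determinant potential are familiar from the second-order perceptron \cite{ccg} and the online Newton step \cite{hak}. Cai et al.~\cite{cai} and Gupta et al.~\cite{gupta} recently used self-normalized rank-one updates in a cutting plane game, and the latter normalize their weights as in \eqref{weight}, with a different constant. What we add is a formulation whose whole analysis, including bit lengths, takes about a page.

\section{Definitions}
\label{defsec}
Let $E=\{1,\ldots,n\}$ be a set of items, and let $\X\subseteq\{0,1\}^n$ be a nonempty set of solutions with a description of size $m$. For a cost vector $c$, the \emph{nominal problem} is to find a solution attaining
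\[
F^*(c):=\min_{x\in\X}c^\top x .
\]
The costs lie in an uncertainty set $\mc{C}$ given by rational data, which we scale to be integers. Running times count bit operations, so ``polynomial'' always allows polynomial dependence on the encoding length of the costs. The same dependence is implicit in \cite{mjc}.

A \emph{mixed strategy} of the optimizing player is a distribution $y$ on $\X$, listed by its nonzero entries. Its \emph{marginal vector} $p=\sum_x y_x x$ lies in the convex hull $\ch(\X)$, and its expected regret under costs $c$ is
\[
R(p,c):=c^\top p-F^*(c).
\]
A mixed strategy of the adversary is a distribution $w$ on $\mc{C}$ with finite support. The problems of the two players are
\[
Z_{\mathrm R}:=\min_{p\in\ch(\X)}\max_{c\in\mc{C}}R(p,c),
\qquad
Z_{\mathrm{AR}}:=\max_{w}\min_{x\in\X}\sum_c w_cR(x,c).
\]
To \emph{solve} either one is to find its exact value and a mixed strategy attaining it. Averaging over both strategies shows that $Z_{\mathrm{AR}}\le Z_{\mathrm R}$.

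We use two standard results. The first is the minimax theorem \cite{neumann}: in a finite zero-sum game, the two players have mixed strategies that guarantee the same value. The second is that an explicitly written rational linear program that has an optimal vertex can be solved, and such a vertex found, in time polynomial in its encoding length \cite{khachiyan,schrijver}. The latter is applied once per player, to a program of polynomial size.

\section{Bilinear Games}
\label{gamesec}
Consider a game in which a minimizer selects $x\in\X$, a maximizer selects $a$ from a nonempty set $\A\subseteq\{0,1\}^\ell$, and the minimizer pays $B(x,a)$. The payoff $B(p,q)$ is a polynomial with integer coefficients that is affine in $p$ for fixed $q$ and affine in $q$ for fixed $p$. Expected payoffs therefore depend only on marginal vectors. Put $d:=n+\ell$, and let $H$ be one plus the sum of the absolute values of the coefficients of $B$.

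For nonempty $\X'\subseteq\X$ and $\A'\subseteq\A$, the \emph{subgame} $(\X',\A')$ confines the players to these sets. The minimizer solves it by minimizing $s$ over the pairs $(y,s)$ with
\begin{equation}
\label{lp}
\sum_{x\in\X'}y_xB(x,a)\le s\quad\forall a\in\A',\qquad
\sum_{x\in\X'}y_x=1,\qquad y\ge0 .
\end{equation}
Our goal is to find a subgame of polynomial size whose solution is optimal in the full game.

\subsection{Tie Breaking}
A subgame may contain an optimal strategy of the full game and yet have other optima that are poor in the full game. To exclude this, we perturb the payoff. Define
\[
\Delta:=\big((n+2)H\big)^{n+2},\qquad K:=(d+2)\Delta^2,\qquad
G(p,q):=K^{n+1}\Big(B(p,q)+\sum_{i=1}^nK^{-i}p_i\Big),
\]
and write $v(\X',\A')$ for the value of a subgame under the payoff $G$.

\begin{lma}
\label{tielemma}
Any two values $v(\X',\A')$ are equal or differ by at least $d+2$. In each subgame, the strategies of the minimizer that are optimal for $G$ all have the same marginal vector, and they are also optimal for $B$.
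\end{lma}
\begin{proof}
At a vertex of \eqref{lp}, the variable $s$ and the nonzero $y_x$ solve a nonsingular square system of tight constraints, with integer entries of absolute value at most $H$. The column of $y_x$ is an affine function of $x\in\R^n$, so at most $n+1$ of the $y_x$ are nonzero. By Cramer's rule, the tuple $(s,p_1,\ldots,p_n)$ of the vertex, where $p=\sum_xy_xx$, has a common denominator of at most $\Delta$. Distinct fractions with such denominators differ by at least $1/\Delta^2$.

Solving the subgame under $G$ means minimizing $K^{n+1}(s+\sum_iK^{-i}p_i)$ over \eqref{lp}. The minimum is attained at a vertex, so it is $K$ times a fraction with denominator at most $\Delta$. This gives the first claim. Next, $p\in[0,1]^n$ and
\[
1/\Delta^2\ge1/(K-1)>K^{-1}+\cdots+K^{-n},
\]
so the objective orders the tuples of the vertices lexicographically. Hence all optimal vertices have the same tuple, and this tuple minimizes $s$. Every optimal solution is a convex combination of optimal vertices, which gives the second claim.
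\end{proof}

\subsection{Best Responses}
A \emph{query} is any rational point $(\hat p,\hat q)\in[0,1]^d$. To answer it, find $x\in\X$ minimizing $G(x,\hat q)$ and $a\in\A$ maximizing $G(\hat p,a)$. Both are linear optimization problems. Then form the affine function
\begin{equation}
\label{cut}
h(p,q):=\big[G(x,q)-G(p,a)\big]+\big[G(p,\hat q)-G(x,\hat q)\big]+\big[G(\hat p,a)-G(\hat p,q)\big].
\end{equation}
The \emph{answer} is the function $g$ obtained by rounding each of the $d+1$ coefficients of $h$ down to an integer. Each of the six terms of \eqref{cut} has coefficients of absolute value at most $K^{n+1}H$, so those of $g$ are bounded by $U:=6K^{n+1}H$.

\begin{lma}
\label{cutlemma}
The answer satisfies $g(\hat p,\hat q)\le0$, and for all $p\in\ch(\X)$ and $q\in\ch(\A)$,
\[
g(p,q)\ge G(x,q)-G(p,a)-(d+1).
\]
\end{lma}
\begin{proof}
On the unit cube, $h-(d+1)\le g\le h$. At $(\hat p,\hat q)$, the six terms of $h$ cancel in pairs. On $\ch(\X)\times\ch(\A)$, the last two brackets are nonnegative by the choice of $x$ and $a$.
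\end{proof}

\subsection{Least Squares Queries}
The next lemma uses only two properties of an answer: it is nonpositive at its query, and it has integer coefficients bounded by $U$. We minimize a sum of squares, adding one weighted square for each answer. The weights are chosen to make a determinant grow geometrically. A point at which all answers were at least $1$ would keep the weights bounded, and the determinant could then grow only polynomially.

\begin{lma}
\label{lslemma}
In time polynomial in $d$ and $\log U$, apart from the time spent answering, we can make queries such that no point of $[0,1]^d$ satisfies $g\ge1$ for all of the answers $g$.
\end{lma}
\begin{proof}
We first extend the queries to all rational $z\in\R^d$. Let $\hat z$ be the point of the cube nearest to $z$, let $g$ be the answer at $\hat z$, and define the \emph{extended answer}
\[
f(\zeta):=g(\zeta)+U\sum_{i:\,z_i<0}\zeta_i+U\sum_{i:\,z_i>1}(1-\zeta_i).
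\]
Then $f\ge g$ on the cube, and $f(z)=g(z)-U\|z-\hat z\|_1\le g(\hat z)\le0$. The gradient $b$ of $f$ is an integer vector with $\|b\|^2\le4dU^2$.

\emph{The queries.} Let $r$ be the least positive integer with $2^r>(3rU)^{12d}$, so that $d\le r=O(d\log(2dU))$. For $t=0,\ldots,r^2-1$, query the minimizer $z_t$ of
\[
Q_t(z):=\|z\|^2+\sum_{j<t}\big(1-\lambda_jf_j(z)\big)^2,
\]
and let $f_t$ be the extended answer, with gradient $b_t$. Writing $\mu_t$ for the minimum, we have
\[
Q_t(z)=\mu_t+(z-z_t)^\top M_t(z-z_t),\qquad M_t:=I+\sum_{j<t}\lambda_j^2b_jb_j^\top .
\]
If $b_t=0$, then $f_t\le0$ everywhere and we are done. Otherwise, choose the weight $\lambda_t$ to be the power of two, possibly less than one, for which
\begin{equation}
\label{weight}
\frac1{4r}<\sigma_t\le\frac1r,\qquad\text{where }\ \sigma_t:=\lambda_t^2\,b_t^\top M_t^{-1}b_t .
\end{equation}

\emph{One step.} Use the coordinates $\xi=M_t^{1/2}(z-z_t)$, followed by an orthogonal change that puts the gradient of $f_t$ along the first axis. Then $\lambda_tf_t=\sqrt{\sigma_t}\,\xi_1-\gamma$ with $\gamma=-\lambda_tf_t(z_t)\ge0$, and
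\[
Q_t=\mu_t+\|\xi\|^2,\qquad Q_{t+1}=\mu_t+\|\xi\|^2+(1+\gamma-\sqrt{\sigma_t}\,\xi_1)^2 .
\]
From these expressions we read off
\begin{align}
\det M_{t+1}&=(1+\sigma_t)\det M_t,\label{det}\\
\mu_{t+1}&=\mu_t+(1+\gamma)^2/(1+\sigma_t)\ \ge\ \mu_t+1-1/r,\label{min}\\
\lambda_tf_t(z)&\le\sqrt{(Q_t(z)-\mu_t)/r}\qquad\forall z\in\R^d.\label{slope}
\end{align}

\emph{Correctness.} Suppose that some $z^*\in[0,1]^d$ has $f_t(z^*)\ge1$ for every $t$. We show by induction that
\[
Q_t(z^*)-\mu_t\le r+t/r .
\]
For $t=0$, the left side is $\|z^*\|^2\le d\le r$. If the bound holds for some $t<r^2$, then \eqref{slope} gives
\[
0<\lambda_t\le\lambda_tf_t(z^*)\le\sqrt2 .
\]
The new square therefore adds at most $1$ to $Q_t(z^*)$, while the minimum rises by at least $1-1/r$ by \eqref{min}. This completes the induction, and shows that $\lambda_t^2\le2$ for all $t<r^2$. Every eigenvalue of $M_{r^2}$ is thus at most $1+8dr^2U^2\le(3rU)^3$. By \eqref{weight} and \eqref{det},
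\[
2^{r/4}\le\Big(1+\frac1{4r}\Big)^{r^2}\le\det M_{r^2}\le(3rU)^{3d},
\]
contrary to the choice of $r$.

\emph{Running time.} The eigenvalues of $M_t$ are at least $1$, and their product is at most $2^t$ by \eqref{det}. Since $b_t$ is a nonzero integer vector, $2^{-t}\le b_t^\top M_t^{-1}b_t\le4dU^2$. Hence $\lambda_t$ is reached from $1$ by $O(r^2)$ doublings or halvings. The coefficients of each $Q_t$ are therefore dyadic rationals of polynomial length, and $z_t$ and $\sigma_t$ are computed exactly by solving linear systems.
\end{proof}

\subsection{Optimal Strategies}
The three lemmas now combine to solve the game.

\begin{thm}
\label{gamethm}
Given oracles that minimize linear functions over $\X$ and over $\A$, the value of the game with payoff $B$ and optimal mixed strategies for both players can be computed exactly in time polynomial in $d$ and $\log H$. The supports of the strategies have size at most $n+1$ and $\ell+1$, respectively.
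\end{thm}
\begin{proof}
Make the queries of Lemma~\ref{lslemma}, noting that $\log U$ is polynomial in $d$ and $\log H$. Let $\X'$ and $\A'$ be the sets of best responses found. Solve the subgame $(\X',\A')$ under $G$ by computing an optimal vertex $(y,s)$ of \eqref{lp}. This program has polynomial size, and we saw in the proof of Lemma~\ref{tielemma} that $y$ has at most $n+1$ nonzero entries. We claim that $y$ is optimal in the full game.

Under $G$, let $p^*$ be an optimal marginal vector of the minimizer in $(\X,\A')$, and let $q^*$ be one of the maximizer in $(\X',\A)$. By Lemma~\ref{cutlemma}, every answer received satisfies
\[
g(p^*,q^*)\ge v(\X',\A)-v(\X,\A')-(d+1).
\]
By Lemma~\ref{lslemma}, some answer has $g(p^*,q^*)<1$, so $v(\X',\A)-v(\X,\A')<d+2$. On the other hand, losing options never helps a player, so
\[
v(\X,\A')\le v(\X,\A)\le v(\X',\A),\qquad v(\X,\A')\le v(\X',\A')\le v(\X',\A).
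\]
By Lemma~\ref{tielemma}, all four values are equal.

Let $y^\circ$ be an optimal strategy of the minimizer in $(\X',\A)$ under $G$. It is supported on $\X'$ and guarantees the common value against all of $\A$, so it is optimal both in $(\X',\A')$ and in $(\X,\A)$. By Lemma~\ref{tielemma} applied to $(\X',\A')$, the strategies $y$ and $y^\circ$ have the same marginal vector $p$. Thus $y$ is optimal in the full game for $G$, and hence for $B$.

One more oracle call gives the value $\max_{a\in\A}B(p,a)$. For the strategy of the maximizer, exchange the players and negate $B$.
\end{proof}

\section{Discrete Scenario Uncertainty}
\label{discretesec}
Here $\mc{C}=\{c^S\mid S\in\mc{S}\}$ for a set $\mc{S}$ of $k$ scenarios. The regret game is already bilinear.

\begin{thm}
\label{discthm}
Suppose that the nominal problem has an algorithm polynomial in $n$ and $m$. Under discrete scenario uncertainty, $Z_{\mathrm R}=Z_{\mathrm{AR}}$, and the problems of both players can be solved in time polynomial in $n$, $m$, and $k$.
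\end{thm}
\begin{proof}
Compute the $k$ numbers $F^*(c^S)$. Let $\A$ consist of the $k$ unit vectors, over which we optimize by enumeration, and apply Theorem~\ref{gamethm} to
\begin{equation}
\label{discB}
B(p,q):=\sum_{S\in\mc{S}}q_S\big((c^S)^\top p-F^*(c^S)\big).
\end{equation}
This is the expected regret when the adversary selects each scenario $S$ with probability $q_S$.
\end{proof}

\section{Interval Uncertainty}
\label{intervalsec}
Now $\mc{C}=\{c\mid c_e^-\le c_e\le c_e^+,\ e\in E\}$. We let the adversary name the solution against which regret is measured, so $\A=\X$. Define
\begin{equation}
\label{intB}
B(p,q):=\sum_{e\in E}\big(c_e^+p_e(1-q_e)-c_e^-q_e(1-p_e)\big).
\end{equation}
For $a\in\X$, let $c^a\in\mc{C}$ have entry $c_e^-$ where $a_e=1$ and $c_e^+$ where $a_e=0$.

\begin{lma}
\label{intlemma}
For $p\in[0,1]^n$, we have $\max_{c\in\mc{C}}R(p,c)=\max_{a\in\X}B(p,a)$. Moreover, $R(p,c^a)\ge B(p,a)$ for every $a\in\X$.
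\end{lma}
\begin{proof}
By definition, $R(p,c)=\max_{a\in\X}c^\top(p-a)$. The entry $p_e-a_e$ is nonnegative if $a_e=0$ and nonpositive if $a_e=1$. For fixed $a$, the function $c^\top(p-a)$ is therefore maximized over $\mc{C}$ at $c^a$, where it equals $B(p,a)$. Both claims follow.
\end{proof}

\begin{thm}
\label{intthm}
Suppose that the nominal problem has an algorithm polynomial in $n$ and $m$. Under interval uncertainty, $Z_{\mathrm R}=Z_{\mathrm{AR}}$, and the problems of both players can be solved in time polynomial in $n$ and $m$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{gamethm} to \eqref{intB}, with the nominal algorithm serving as both oracles. By Lemma~\ref{intlemma}, the value of the game is $Z_{\mathrm R}$, and the strategy of the minimizer attains it in the regret problem. Let $w$ be the strategy of the maximizer, and let the adversary select $c^a$ with probability $w_a$. For every $x\in\X$,
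\[
\sum_aw_aR(x,c^a)\ge\sum_aw_aB(x,a)\ge Z_{\mathrm R}.
\]
Since $Z_{\mathrm{AR}}\le Z_{\mathrm R}$, this strategy is optimal and the two values agree.
\end{proof}

Because the proof never separates over $\ch(\X)$, it applies unchanged to problems such as shortest path and minimum $s$-$t$ cut, which are easy for nonnegative costs but NP-hard for arbitrary costs.

\begin{coro}
If all costs in $\mc{C}$ are nonnegative, then Theorems~\ref{discthm} and~\ref{intthm} require a nominal algorithm only for nonnegative costs.
\end{coro}
\begin{proof}
At any query, $B(\cdot,\hat q)$ has a nonnegative gradient in both \eqref{discB} and \eqref{intB}, and so does $-B(\hat p,\cdot)$ in \eqref{intB}. For either player, passing to $G$ only scales these costs and adds nonnegative amounts to them.
\end{proof}

\section{Conclusion}
\label{conclusion}
An exact optimal strategy for randomized minmax regret can be found with one loop and one explicit linear program. Each pass through the loop solves a least squares problem and at most two nominal problems. The type of uncertainty enters only through the payoffs \eqref{discB} and \eqref{intB}, and in both cases the optimizing player needs at most $n+1$ solutions.

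The parameters were chosen to keep the proof short. The resulting polynomial has high degree, and we claim no improvement in running time. It would be interesting to know whether least squares queries can be combined with the double oracle algorithm of \cite{gs} so as to keep its practical speed while gaining a polynomial bound.

\begin{thebibliography}{99}

\bibitem{duels}
A.~Ahmadinejad, S.~Dehghani, M.~Hajiaghayi, B.~Lucier, H.~Mahini, and S.~Seddighin.
From duels to battlefields: Computing equilibria of Blotto and other games.
\emph{Mathematics of Operations Research}, 44(4), 2019. arXiv:1603.00119.

\bibitem{aissi09}
H.~Aissi, C.~Bazgan, and D.~Vanderpooten.
Min--max and min--max regret versions of combinatorial optimization problems: A survey.
\emph{European Journal of Operational Research}, 197(2):427--438, 2009.

\bibitem{bt}
B.~P. Burrell and M.~J. Todd.
The ellipsoid method generates dual variables.
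\emph{Mathematics of Operations Research}, 10(4):688--700, 1985.

\bibitem{cai}
Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang.
Efficient online inverse optimization with $O(d)$ regret.
arXiv:2609.13440, 2026.

\bibitem{ccg}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
A second-order perceptron algorithm.
\emph{SIAM Journal on Computing}, 34(3):640--668, 2005.

\bibitem{charnes}
A.~Charnes.
Optimality and degeneracy in linear programming.
\emph{Econometrica}, 20(2):160--170, 1952.

\bibitem{cjn}
B.~Cox, A.~Juditsky, and A.~Nemirovski.
Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles.
arXiv:1506.02444, 2015.

\bibitem{dvz}
D.~Dadush, L.~A. V\'egh, and G.~Zambelli.
On finding exact solutions of linear programs in the oracle model.
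In \emph{SODA}, 2022. See also arXiv:2606.11820.

\bibitem{fp}
G.~Farina and C.~Pipis.
Polynomial-time computation of exact $\Phi$-equilibria in polyhedral games.
In \emph{NeurIPS}, 2024. arXiv:2402.16316.

\bibitem{gs}
H.~Gilbert and O.~Spanjaard.
A double oracle approach to minmax regret optimization problems with interval data.
arXiv:1602.01764, 2016.

\bibitem{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{gupta}
A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff.
Optimal and efficient online inverse optimization.
arXiv:2610.08735, 2026.

\bibitem{hak}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem{ks}
Y.~Kawase and H.~Sumita.
Randomized strategies for robust combinatorial optimization.
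In \emph{AAAI}, 2019. arXiv:1805.07809.

\bibitem{khachiyan}
L.~G. Khachiyan.
A polynomial algorithm in linear programming.
\emph{Soviet Mathematics Doklady}, 20:191--194, 1979.

\bibitem{mjc}
A.~Mastin, P.~Jaillet, and S.~Chin.
Randomized minmax regret for combinatorial optimization under uncertainty.
arXiv:1401.7043, 2014.

\bibitem{neumann}
J.~von Neumann.
Zur Theorie der Gesellschaftsspiele.
\emph{Mathematische Annalen}, 100:295--320, 1928.

\bibitem{pr}
C.~H. Papadimitriou and T.~Roughgarden.
Computing correlated equilibria in multi-player games.
\emph{Journal of the ACM}, 55(3), 2008.

\bibitem{schrijver}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\end{thebibliography}

\end{document}
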